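# A stepdown that controls the false discovery proportion at unequal odds and, in regular models, is optimal up to a constant number of discoveries

Claude

*Autonomous unpublished manuscript*

## Abstract

The stepdown procedure FDP-SD of Luo et al. controls the false discovery proportion (FDP) in target-decoy competition and with knockoffs. It relies on one predetermined probability that a true null beats its decoys, and its authors asked how much it can be improved.

We introduce FDP-GSD, a stepdown in which every hypothesis has its own win probability, which may grow as the list is extended. It controls the FDP in finite samples when the true nulls are conditionally independent and their win probabilities have known bounds. Special cases report every discovery of the non-randomized FDP-SD and of the Guo–Romano procedure.

We then find the limit on the power of FDP control in regular mixture models. In these models each hypothesis competes once, false nulls always win, and the local false discovery rate is monotone and regular near the cutoff. We compute, up to an additive constant, the smallest expected number of discoveries by which a valid procedure can fall short of an oracle's list. This number is of order $\sqrt n$ for a cutoff at position $n$. With a suitably delayed start, FDP-GSD attains it up to a constant.

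## 1 Introduction

In a proteomics experiment each spectrum is searched against a database of real (target) peptides and a database of artificial (decoy) ones [5]. An incorrect match is taken to be equally likely to come from either. The decoy wins near the top of the ranked list therefore indicate how many of the target wins there are false. The knockoff filter selects variables by the same device [1].

Both methods were designed to control the false discovery rate (FDR), the mean of the false discovery proportion $Q$. A scientist holding a single list is often better served by the guarantee $P(Q>\alpha)\le\gamma$. This is what we mean by controlling the FDP, and $\alpha,\gamma\in(0,1)$ are fixed throughout.

Luo et al. [16] obtained this guarantee with FDP-SD, which walks down the list and stops when the number of decoy wins first exceeds a binomial bound. That bound is the one appropriate to a single cutoff fixed in advance, so nothing is paid for the search over cutoffs. Their paper ends with two questions. With several decoys, how should one set the common parameters that define a win? And, since FDP-SD is not admissible, can it be improved systematically?

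Our first result removes the need for common, fixed parameters. The "geometric stepdown," FDP-GSD, allows each hypothesis its own odds of a target win and lets those odds increase as the cutoff is lowered. It replaces each decoy win by a geometric random variable (RV) whose mean is that hypothesis's odds, and compares the sum with the permitted number of false discoveries. Theorem 1 shows that this controls the FDP for conditionally independent true nulls, still with no charge for the search over cutoffs.

The existing proofs do not extend to this setting. They identify one deterministic cutoff that must be passed for an error to occur. This works because passing depends only on how many decoy wins there are, whereas with unequal odds it depends on which ones they are. We construct a hidden, evolving ordering of the true nulls, given which the decoy wins always form an initial segment with an explicit law. The deterministic cutoff then becomes a stopping time of that ordering. The construction builds on the proof of Gaffke's conjecture by Vlassis and Thomas [23], which treats a fixed sample.

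Our second result answers the second question for regular mixture models with one competition per hypothesis. Theorem 2 bounds the power of every valid procedure, including randomized ones and ones that know the model. FDP-GSD, started late enough, matches the bound to within a number of discoveries that does not grow with the size of the problem.

## 2 The model

Each hypothesis $H_i$, $i=1,\dots,m$, has a statistic $U_i\in(0,1]$, with small values counting against it. The set $N$ of true nulls may be random.

A *schedule* is a finite sequence of steps $t=1,\dots,t_{\max}$. Each hypothesis has a *threshold* $c_i(t)\in[0,1)$, with $c_i(0)=0$. Step $t$ raises (weakly) the threshold of one hypothesis $a_t$ and leaves the others unchanged. The list of *target wins* after step $t$ is
$$R_t=\{i:U_i\le c_i(t)\}.$$
The other hypotheses with positive thresholds are the current *decoy wins*. We put $T_t=|R_t|$ and $V_t=|R_t\cap N|$. The FDP of a list $R$ is $|R\cap N|/(|R|\vee1)$. The schedule also specifies a starting step $t_0\in\{0,\dots,t_{\max}\}$.

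**Assumption 1.** Conditional on the schedule, on $N$ and on $\{U_i:i\notin N\}$, the RVs $\{U_i:i\in N\}$ are independent and satisfy $P(U_i\le c_i(t))\le c_i(t)$ for all $t$.

The following setups fit this description.

- **One decoy or knockoff.** Sort the hypotheses by winning score. Put $U_i=1/2$ for a target win and $U_i=1$ for a decoy win, and let step $i$ raise the threshold of $H_i$ to $1/2$. The assumption of [16] then implies ours.
- **One competition at unequal odds.** Replace $1/2$ by a known $c_i\in(0,1)$. We write $L_i=1$ for a target win, $L_i=-1$ for a decoy win, and $B_i=c_i/(1-c_i)$ for the odds.
- **Several decoys.** Take $U_i$ to be the normalized rank of the target among its decoys (Section 5).
- **Independent p-values.** These may be weighted or discrete, with any predetermined schedule.

We write $R+i$ and $R-i$ for adding and removing an element.

## 3 Controlling the FDP

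### 3.1 Earlier approaches

One approach bounds $V_t$ simultaneously at all cutoffs, using a prediction band [13, 4] or closed testing [15]. This stronger guarantee has a cost, and in the comparisons of [16, 4] FDP-SD generally makes more discoveries than the bands.

The other approach is a stepdown [14, 11, 16]. Two earlier stepdowns allow unequal null probabilities. Freestone et al. [8] run FDP-SD with a common upper bound on all the $c_i$, so every decoy win is charged at the largest odds. Döhler and Roquain [3] use a Poisson-binomial bound built from the largest null probabilities, whichever hypotheses have been rejected. When the odds vary, either can overstate the number of false discoveries by a constant factor.

### 3.2 FDP-GSD: a stepdown based on geometric variables

Let $G(c)$ denote a geometric RV with $P(G(c)\ge k)=c^k$ for $k=0,1,\dots$. Its mean is $c/(1-c)$, and $G(0)=0$. Different terms in a sum of such RVs are always independent.

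For a list $R$, define
$$p_t(R)=\max_{j\in R}\;P\Big(G(c_j(t))+\sum_{i\notin R}G(c_i(t))>\alpha|R|\Big),\qquad p_t(\emptyset)=0.\tag{1}$$
The probability is over the geometric RVs only. The maximum is attained at the largest threshold in $R$.

Informally, $G(c_i(t))$ counts the false target wins that a true null like $H_i$ would produce before its first decoy win. The extra term plays the role of the "+1" in competition-based FDR control.

**FDP-GSD** proceeds as follows.

1. Take steps $1,\dots,t_0$. If $p_{t_0}(R_{t_0})>\gamma$, stop and report nothing.
2. For $t=t_0+1,\dots,t_{\max}$: if $a_t\in R_{t-1}$ or $p_t(R_{t-1}+a_t)\le\gamma$, take step $t$. Otherwise stop and report $R_{t-1}$.
3. If all steps are taken, report $R_{t_{\max}}$.

Thus a competition is held only if the list would pass in the event that the target wins it.

**Theorem 1.** Under Assumption 1, the FDP $Q$ of the list reported by FDP-GSD satisfies $P(Q>\alpha)\le\gamma$.

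The proof is in Supplementary Section 7.1. The next result, proved in Section 7.2, relates FDP-GSD to the two stepdowns that it unifies.

**Proposition 1.**

(a) With one decoy per hypothesis and $t_0$ equal to the starting index $i_0\le m$ of FDP-SD, FDP-GSD reports every discovery of the non-randomized FDP-SD.

(b) With p-values, there is a deterministic schedule for which FDP-GSD reports every discovery of the Guo–Romano stepdown [11].

The inclusion in (a) can be strict by any amount. Take $\alpha=0.1$ and $\gamma=1/4$, and let the only decoy win be at position $30<m$. FDP-SD stops with 29 discoveries, because its tail probability at that position is $5/16$. The test that FDP-GSD applies before step 31 gives $3/16$, and it goes on to report all $m-1$ target wins.

## 4 Optimality and Limitation

### 4.1 The least possible loss of discoveries

Consider one competition per hypothesis, at possibly unequal odds, with only the labels $L_i$ observed. We measure power in the following mixture model. The hypotheses are independent, and $H_i$ is a true null with probability $\pi_i$. A true null is a target win with probability $c_i$. A false null is always a target win, as in the spectrum identification model of [16].

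The probability of a target win, and the local false discovery rate of that win, are
$$w_i=1-\pi_i+\pi_ic_i,\qquad \ell_i=\pi_ic_i/w_i.$$
Put
$$\mu(t)=E(\alpha T_t-V_t)=\sum_{i\le t}w_i(\alpha-\ell_i),\qquad n=\max\{t:\mu(t)\ge0\}.$$
So $n$ is the population version of the cutoff. For $\eta\in(0,1/2)$, we call the model *$\eta$-regular* if

- $\eta\le c_i\le1-\eta$ for all $i$;
- $\ell_1\le\dots\le\ell_m$ and $\ell_n\le1-\eta$;
- $m>(1+\eta)n$, and $\eta\le n(\ell_{i+1}-\ell_i)\le1/\eta$ whenever $|i-n|\le\eta n$.

No smoothness is required of the $c_i$, and $m$ may be arbitrarily larger than $n$.

An oracle who knows $N$ but must respect the ranking can report
$$T^*=\max\{T_t:V_t\le\alpha T_t\}$$
discoveries. The *shortfall* of a list $R$ is $(T^*-|R|)_+$. We give no credit for exceeding $T^*$, because one can inflate $E|R|$ by reporting everything with probability $\gamma$.

A *procedure* is any map, possibly randomized, from the labels to a set of hypotheses. It may depend on the $\pi_i$ and may ignore the ranking. We call it *valid* if $P(Q>\alpha)\le\gamma$ for every fixed $N$, when the false nulls are target wins and the true nulls win independently with probabilities $c_i$. Every procedure that controls the FDP under Assumption 1 is valid.

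Let $Z$ be a standard normal RV with distribution function $\Phi$, and define
$$z=\Phi^{-1}(1-\gamma),\qquad\kappa=\ell_n-\alpha,\qquad\sigma^2=\sum_{i\le n}\pi_iB_i,\qquad\Delta=\frac{\sigma}{\kappa}\,E(Z+z)_+ .$$

**Theorem 2.** There are constants $C$ and $n_0$, depending only on $\alpha,\gamma,\eta$, such that the following hold in every $\eta$-regular model with $n\ge n_0$.

(a) Every valid procedure has expected shortfall at least $\Delta-C$.

(b) FDP-GSD with $(\log n)^2\le t_0\le n/2$ has expected shortfall at most $\Delta+C$.

The proof is in Section 7.3. The oracle's list has size of order $n$, and $\Delta$ is of order $\sqrt n$. Yet no valid procedure can exceed FDP-GSD's value of $E\min(|R|,T^*)$ by more than $2C$. The choice $t_0=\lceil(\log m)^2\rceil$ uses no knowledge of the model, and it meets the condition in (b) whenever $n\ge2t_0$.

Since $\pi_iB_i=w_i\ell_i(1+B_i)$, the quantity $\sigma^2$ is the expected number of false discoveries multiplied by one plus their *average* odds. The largest odds enter only through the constants.

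When all $c_i=1/2$, the proof of (b) also applies to FDP-SD started at $t_0$. In regular models, then, once its start is delayed, any further improvement of FDP-SD lowers the expected shortfall by at most a constant. This includes improvements by closed testing [10].

### 4.2 Limitations

Proposition 1(a) and Theorem 2(b) use different starting steps. A bounded start can stall with probability bounded away from zero, while a late start can miss a short list.

Theorem 2 takes the competitions as given. It does not identify the best schedule when full ranks or p-values are available, and it does not cover false nulls that lose to their decoys. Its constant is not explicit.

We do not claim that FDP-GSD is admissible, or that it always reports as much as the randomized FDP-SD or the procedure of [3]. In particular, one threshold close to 1 gives the sum in (1) a long tail.

## 5 Applications

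**Multiple decoys.** Let $H_i$ have $d_i$ decoys, and let $U_i=r_i/(d_i+1)$, where $r_i$ is the rank of the target score from the top, with ties broken at random. Suppose the hypotheses are independent and the $d_i+1$ scores of each true null are exchangeable. Then Assumption 1 holds for any schedule computed from the unordered scores of the hypotheses.

For example, pool the top half of each hypothesis's scores and go through the pool in decreasing order. On reaching the $r$th largest score of $H_i$, raise its threshold to $r/(d_i+1)$. The list then consists of the targets that score above the current cutoff and lie in their own top half. This schedule needs neither the parameters $(c,\lambda)$ nor the rank map of [6, 16], and the $d_i$ need not be equal.

**Selection under known covariate shift.** Suppose that, given all covariates and outcomes, each unit is independently left unlabeled with a known probability $c_i$, and is labeled otherwise. We wish to select unlabeled units with a desirable outcome. Rank the units by a pretrained score, and discard the labeled units whose outcome is desirable. Treat the unlabeled units as target wins and the remaining labeled units as decoy wins. Assumption 1 holds, so FDP-GSD controls the FDP of the selection. For FDR control under covariate shift see [12], and for simultaneous FDP bounds in conformal inference see [22].

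**A numerical illustration.** Let $\alpha=\gamma=0.05$. Suppose the largest threshold is $1/2$ and there are 20 decoy wins, each with threshold $1/11$. Since $E\,2^{G(1/11)}=10/9$, the sum in (1) reaches 8 with probability at most $2^{-8}(10/9)^{20}<0.033$. A list of 140 target wins therefore passes. Charging all 20 decoy wins at the largest odds would require more than 600.

## 6 Discussion

The closest probabilistic result is the theorem of Vlassis and Thomas [23], which proves a conjecture of Gaffke [9]; see also [18]. A geometric RV is a Poisson RV with an exponential mean. At a *fixed* step, their theorem therefore justifies (1) with the extra term taken at the largest threshold overall. The idea of comparing a product law with laws supported on chains, built by inserting one variable at a time, is also theirs. An extra term at the largest weight appears earlier in the intervals of Fay and Feuer [7].

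What we add is an exact identity for raising a threshold (Lemma 1). It makes the chains consistent over time, and so permits a data-dependent cutoff. We pass from the identity to a process by the coupling of Diaconis and Fill [2]. The final stopping argument adapts those of [14, 11, 16].

Nie and Wu [19] study first-order limits of multiple testing in the two-group model. Theorem 2 concerns a finer scale, at which validity for every $N$ has a cost. Its lower bound treats a valid procedure as a test of whether the decoys are fair. It then integrates over alternatives, as Pratt [20] did for confidence intervals.

To compute (1), keep the generating function of the sum truncated at degree $\lfloor\alpha m\rfloor$. Each step changes a bounded number of linear factors, so the total cost is $O(t_{\max}(1+\alpha m))$ arithmetic operations.

It remains open how to choose the schedule optimally, and how far it can adapt to the outcomes of earlier competitions. We have not evaluated FDP-GSD on real or simulated data.

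## 7 Supplementary Material

### 7.1 Proof of Theorem 1

Condition on the schedule, on $N$ and on the statistics of the false nulls. We may assume that $\nu=|N|\ge1$.

For $x\in[0,1)^N$ and an ordering $\omega$ of $N$, consider the following experiment with exactly $\nu$ trials. Try the first element of $\omega$ until it succeeds, then the second, and so on. Each attempt at $i$ succeeds independently with probability $1-x_i$. Let $\Pi^x_\omega$ be the law of the set of elements that have succeeded. This set is a prefix of $\omega$.

Write $h_r$ for the complete homogeneous symmetric polynomial of degree $r$, with $h_0=1$ and $h_{-1}=0$. If $S\ne N$ is a prefix and $e$ is the next element, then
$$\Pi^x_\omega(S)=h_{\nu-|S|}(x_i:i\in S+e)\prod_{i\in S}(1-x_i).\tag{2}$$
Also $\Pi^x_\omega(N)=\prod_{i\in N}(1-x_i)$.

Let $K^x_\omega(S)$ be the total mass of the prefixes contained in $S$. There are at most $|S|$ successes exactly when at least $\nu-|S|$ failures precede the success of $e$. Hence, for $S\ne N$,
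$$K^x_\omega(S)=P\Big(\sum_{i\in S+e}G(x_i)\ge\nu-|S|\Big).\tag{3}$$

**Lemma 1.** Let $x'$ be obtained from $x$ by raising $x_a$ from $u$ to $v\in(u,1)$. Draw a set from $\Pi^x_\omega$ and, if it contains $a$, delete $a$ with probability $(v-u)/(1-u)$. The resulting law is a mixture of laws $\Pi^{x'}_{\omega'}$, where each $\omega'$ is obtained from $\omega$ by leaving $a$ in place or moving it later.

*Proof.* Remove $a$ from $\omega$. Let $A_j$, $0\le j\le\nu-1$, be the set of the first $j$ remaining elements. Let $y_1,\dots,y_{\nu-1}$ be the $x$-values of the remaining elements in order, and set $y_\nu=0$. Define
$$q_j=\prod_{i\le j}(1-y_i),\qquad d_j=h_{\nu-j}(y_1,\dots,y_{j+1}),\qquad g_j(w)=h_{\nu-1-j}(y_1,\dots,y_{j+1},w),$$
where $g_j$ is also defined for $j=-1$. The identity $h_{r+1}(\cdot,w)-h_{r+1}(\cdot,y)=(w-y)h_r(\cdot,y,w)$ gives
$$g_{j-1}(w)=d_j+(w-y_{j+1})g_j(w).\tag{4}$$

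Suppose $a$ has parameter $w$ and is placed immediately after $A_k$. By (2), the masses are
$$q_jd_j\ \text{ on }A_j\ (j<k),\qquad q_kg_{k-1}(w)\ \text{ on }A_k,\qquad q_j(1-w)g_j(w)\ \text{ on }A_j+a\ (j\ge k).$$

In $\omega$, let $a$ come immediately after $A_J$. Since $v>0$, we have $g_j(v)>0$, and we may define
$$F_j=0\quad(j<J),\qquad F_j=g_j(u)/g_j(v)\quad(J\le j\le\nu-1).$$
Clearly $F_J\ge0$ and $F_{\nu-1}=1$.

To see that $F$ is nondecreasing, fix $j>J$. Put $r=\nu-1-j$, $b_l=h_l(y_1,\dots,y_{j+1},u,v)$ and $b'_l=b_l-y_{j+1}b_{l-1}$. Then
$$g_j(u)=b_r-vb_{r-1},\qquad g_{j-1}(u)=b'_{r+1}-vb'_r,$$
and the same holds with $u$ and $v$ exchanged. Expanding,
$$g_j(u)g_{j-1}(v)-g_{j-1}(u)g_j(v)=(v-u)(b_r^2-b_{r-1}b_{r+1}).$$
This is nonnegative because $(b_l)$, a convolution of geometric sequences, is log-concave.

Now give $a$ the parameter $v$ and place it after $A_k$ with probability $F_k-F_{k-1}$. We compare this mixture with the law after deletion.

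- For $j<J$, both give mass $q_jd_j$ to $A_j$ and no mass to $A_j+a$.
- For $j\ge J$, the mixture gives $A_j+a$ the mass $F_jq_j(1-v)g_j(v)=q_j(1-v)g_j(u)$. This is its mass after deletion.
- For $j\ge J$, two uses of (4) show that the mixture gives $A_j$ a mass equal to $q_j$ times
$$\begin{aligned}(F_j-F_{j-1})g_{j-1}(v)+(1-F_j)d_j&=d_j+(v-y_{j+1})g_j(u)-1_{\{j>J\}}g_{j-1}(u)\\&=(v-u)g_j(u)+1_{\{j=J\}}g_{j-1}(u).\end{aligned}$$
The two terms correspond to the mass arriving from $A_j+a$ and the mass already on $A_j$. ∎

For $i\in N$, let $x_i(t)=P(U_i\le c_i(t))\le c_i(t)$. Let $S_t=N\setminus R_t$.

**Lemma 2.** On an enlarged probability space there are random orderings $\omega_0,\omega_1,\dots$ of $N$ such that, given $\omega_0,\dots,\omega_t$, the set $S_t$ has law $\Pi^{x(t)}_{\omega_t}$. Moreover, $\omega_t$ either equals $\omega_{t-1}$ or is obtained from it by moving $a_t$ later.

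*Proof.* Let $\omega_0$ be any fixed ordering. Since $x(0)=0$, the law $\Pi^{x(0)}_{\omega_0}$ is concentrated on $N=S_0$.

By independence, $(S_t)$ is a Markov chain. If step $t$ does not change $x$, then $S_t=S_{t-1}$ almost surely, and we put $\omega_t=\omega_{t-1}$. Otherwise the transition is the deletion in Lemma 1. Let $\Lambda_t(\omega,\omega')$ be the mixture weights from that lemma. Using independent randomness, choose $\omega_t=\omega'$ with probability proportional to $\Lambda_t(\omega_{t-1},\omega')\Pi^{x(t)}_{\omega'}(S_t)$.

By induction and Lemma 1, the normalizing constant is the conditional probability of the observed $S_t$ given $\omega_0,\dots,\omega_{t-1}$. Hence
$$P(S_t=S,\ \omega_t=\omega'\mid\omega_0,\dots,\omega_{t-1})=\Lambda_t(\omega_{t-1},\omega')\,\Pi^{x(t)}_{\omega'}(S),$$
which completes the induction. ∎

We now prove the theorem. First note that
$$p_t(R')\le p_t(R)\quad\text{whenever }\emptyset\ne R\subseteq R'.\tag{5}$$
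Indeed, each index set summed over for $R'$ in (1) is contained in one summed over for $R$, and $\alpha|R'|\ge\alpha|R|$.

For $S\subseteq N$, let $R_t[S]$ consist of $N\setminus S$ together with the false nulls in $R_t$. For $t_0\le t<t_{\max}$, say that $S$ *continues at $t$* if
$$a_{t+1}\in R_t[S]\quad\text{or}\quad p_{t+1}(R_t[S]+a_{t+1})\le\gamma.$$
No set continues at $t_{\max}$. Under our conditioning this property is deterministic. By (5), it passes from a set to its subsets.

Call a prefix $S$ of $\omega_t$ *rare at $t$* if $K^{x(t)}_{\omega_t}(S)\le\gamma$. The rare prefixes have total mass at most $\gamma$. Let $\rho$ be the first $t\ge t_0$ at which every prefix of $\omega_t$ that continues is rare. Then $\rho\le t_{\max}$ is a stopping time of the orderings. Applying Lemma 2 on each event $\{\rho=t\}$ gives
$$P(S_\rho\text{ is rare at }\rho)\le\gamma.$$
It remains to show that $Q>\alpha$ forces $S_\rho$ to be rare.

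Suppose the procedure's last step is $\tau$, and it reports $R=R_\tau$ with $|R\cap N|>\alpha|R|$. Put $S=N\setminus R$. Let $t_1$ be the first $t\ge t_0$ with $R_t=R$. Either the initial test or the test before step $t_1$ gives $p_{t_1}(R)\le\gamma$.

For $t_1\le t\le\tau$, the set $S=S_t$ is a proper prefix of $\omega_t$. Let $e_t\in R$ be the next element. By (3) and the bound $x_i(t)\le c_i(t)$,
$$K^{x(t)}_{\omega_t}(S)\le P\Big(G(c_{e_t}(t))+\sum_{i\notin R}G(c_i(t))>\alpha|R|\Big)\le p_t(R).\tag{6}$$
In particular, $S$ is rare at $t_1$.

Let $t_2$ be the first $t\ge t_1$ at which $S+e_t$ does not continue. Since $S$ does not continue at $\tau$, we have $t_2\le\tau$. We show by induction that $S$ stays rare up to $t_2$.

Let $t_1<t\le t_2$, and put $e=e_{t-1}$ and $a=a_t$. The set $S+e$, whose list is $R-e$, continues at $t-1$. If $a\ne e$ then $e_t=e$, because $S$ remains a prefix and only $a$ can move, and only to a later position. There are three cases.

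- If $a\in R-e$, nothing in (3) changes, so $S$ is still rare.
- If $a=e$, continuation means that $p_t(R)\le\gamma$, and (6) applies.
- If $a\notin R$, continuation means that $p_t(R-e+a)\le\gamma$. The term $j=a$ of this maximum is the middle expression in (6), so $S$ is rare.

At $t_2$, therefore, $S$ is rare and no longer prefix continues. Hence $\rho\le t_2$. If $\rho=t_2$, then $S_\rho=S$ is rare. If $\rho<t_2$, the procedure took step $\rho+1$, so $S_\rho$ continues at $\rho$ and is rare by the definition of $\rho$. ∎

### 7.2 Proof of Proposition 1

We use the fact that a sum of $d+1$ copies of $G(c)$ is at least $k$ with probability $P(\mathrm{Bin}(d+k,c)\ge k)$.

(a) Consider a nonempty list that consists of all but $d$ of the top $i$ hypotheses. It has $p_i=P(\mathrm{Bin}(d+k,1/2)\le d)$, where $k=\lfloor\alpha(i-d)\rfloor+1$. By [16], this is at most $\gamma$ exactly when $d\le\delta_i$, the bound used by FDP-SD.

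So if FDP-SD passes index $i_0$, our initial test succeeds. If it passes an index $i>i_0$, the test before step $i$ also succeeds, because $R_{i-1}+i$ omits no more of the top $i$ than $R_i$ does.

(b) Let $k_r=\lfloor\alpha r\rfloor+1$. The Guo–Romano critical values $\xi_1\le\dots\le\xi_m$ solve $P(\mathrm{Bin}(m-r+k_r,\xi_r)\ge k_r)=\gamma$. Take $t_0=0$, and in round $r$ raise the thresholds one by one to $\xi_r$. During that round every list of size at least $r$ has $p_t\le\gamma$.

Suppose the Guo–Romano procedure makes $\hat r$ rejections. Then each round $r\le\hat r$ begins with at least $r-1$ target wins, and so is completed. After round $\hat r$ the list contains all of those rejections. ∎

### 7.3 Proof of Theorem 2

Throughout, $n$ is large. The positive constants $C$ and $\varepsilon$, and those in $O(\cdot)$, depend only on $\alpha,\gamma,\eta$ and may change from line to line. The normal RV $Z$ is independent of the labels and of the procedure's randomness.

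We use a standard quantile coupling; see [17].

**Lemma 3.** Let $X$ be a sum of independent RVs, each bounded in absolute value by $b$ or geometric with mean at most $b$. Let $q$ be its quantile function and $\varsigma$ its standard deviation. Then, for all real $x$,
$$|q(\Phi(x))-EX-\varsigma x|\le C_b(1+x^2).$$
In particular, $X$ can be realized as $EX+\varsigma Z+O(1+Z^2)$.

*Proof.* Constants in this proof depend only on $b$. The summands satisfy Bernstein's moment condition. Cramér's theorem for such sums [21, Chapter 3] states that, for $\varsigma\ge1/\varepsilon$ and $0\le x\le\varepsilon\varsigma$,
$$\Big|\log\frac{P(\pm(X-EX)>x\varsigma)}{1-\Phi(x)}\Big|\le\frac{C(1+x^3)}{\varsigma}.$$
The normal hazard rate is at least a constant multiple of $1+x$. Shifting $x$ by a large multiple of $(1+x^2)/\varsigma$ therefore absorbs this error. This proves the claim when $\varsigma$ is large and $|x|/\varsigma$ is small. In the remaining cases $\varsigma\le C(1+|x|)$, and the claim follows from Bernstein's inequality. ∎

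#### 7.3.1 Preliminaries

Regularity gives, for all $i$,
$$\varepsilon\min\{1,|i-n|/n\}\le|\ell_i-\ell_n|\le C|i-n|/n.\tag{7}$$
We have $w_i\ge\eta$ and $0\le\mu(n)<1$. The identity $\kappa\sum_{i\le n}w_i=\sum_{i\le n}w_i(\ell_n-\ell_i)-\mu(n)$ then gives $\kappa\ge\varepsilon$. Hence $\ell_i\ge\alpha+\kappa/2$ for $i\ge(1-\varepsilon)n$. Since $\mu(t)/\sum_{i\le t}w_i$ is nonincreasing, it follows that
$$\mu(t)\ge\varepsilon\min\{t,n-t\}\quad(t\le n),\qquad\mu(t)\le1-\varepsilon(t-n)\quad(t\ge n).\tag{8}$$
Also, both $\sigma^2=\sum_{i\le n}w_i\ell_i(1+B_i)$ and
$$s^2:=\sum_{i\le n}w_i\ell_i(1-\ell_i)$$
lie between $\varepsilon n$ and $Cn$.

Define
$$b_t=\sum_{i\le t,\,L_i=-1}B_i,\qquad v_t^2=\sum_{i\le t,\,L_i=-1}B_i(1+B_i).$$
Then $E(\alpha T_t-b_t)=\mu(t)$ and $Ev_n^2=\sigma^2$.

Consider $T_t$, $b_t$, $v_t^2$, and the sums over $R_t$ of $\ell_i$, of $\ell_i(1-\ell_i)$ and of $\ell_i(1+B_i)$. Let $\Xi$ be 1 plus $n^{-1/2}$ times the largest deviation of any of these six sums from its mean, over $t\le(1+\eta)n$. Hoeffding's maximal inequality gives $P(\Xi>x)\le Ce^{-\varepsilon x^2}$.

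Given the labels, the events $\{i\in N\}$ are independent. Their probabilities are $\lambda_i=\ell_i$ for a target win and $\lambda_i=1$ for a decoy win. Put
$$Y(r)=\sum_{i\in R_n}(\alpha-\ell_i)-\kappa(r-T_n),$$
so that $|Y(T_n)|\le C\Xi\sqrt n$. Since $\lambda_i\le\ell_n$ on $R_n$ and $\lambda_i\ge\ell_n$ elsewhere, every set $R$ satisfies
$$\sum_{i\in R}(\alpha-\lambda_i)=Y(|R|)-\sum_{i\in R\triangle R_n}|\lambda_i-\ell_n|.\tag{9}$$

**Lemma 4.** If $r\ge0$ is a function of the labels and of independent randomness, then
$$\big|\kappa E(T^*-r)_+-E(Y(r)+sZ)_+\big|\le C.$$

*Proof.* Let $\tilde T=T_n+(Y(T_n)+sZ)/\kappa$, so that $Y(r)+sZ=\kappa(\tilde T-r)$. The function $(\cdot-r)_+$ is 1-Lipschitz, so it suffices to prove
$$E\sum_{k\in\mathbb Z}\big|P(T^*\ge k\mid L)-P(\tilde T\ge k\mid L)\big|\le C.\tag{10}$$

Write $h=|k-T_n|$. Let $t^*$ be the last $t$ with $V_t\le\alpha T_t$, so that $|T^*-T_n|\le|t^*-n|$. By (8) and Hoeffding's inequality,
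$$P(t^*<n-n^{0.9}/2)\le e^{-\varepsilon n^{0.8}},\qquad P(t^*=t)\le Ce^{-\varepsilon(t-n)^2/t}\quad(t>n).$$
Also, $(\tilde T-T_n)/\sqrt n$ has sub-Gaussian tails. Hence the terms of (10) with $h>n^{0.9}$, and the event $\{\Xi>n^{1/4}\}$, together contribute $O(1)$.

Now let $h\le n^{0.9}$ and $\Xi\le n^{1/4}$. The $k$th target win exists, and its position is within $C(h+\Xi\sqrt n)$ of $n$. Let $W_k$ be $\alpha k$ minus the number of true nulls among the first $k$ target wins. Then
$$T^*\ge k\iff W_k+J_k\ge0,\qquad J_k=\max_{k'\ge k}(W_{k'}-W_k).$$
Given $L$, the RV $J_k$ is independent of $W_k$. The later increments of $W$ are bounded and have mean at most $-\kappa/2$. So $J_k$ is stochastically dominated by an exponential RV $J$ of mean $C$.

By (7) and (9), the conditional mean of $W_k$ is $Y(k)+O(h^2/n+\Xi^2)$. Its conditional standard deviation is $s+O(\Xi+h/\sqrt n)$. Put $A=Z^2+\Xi^2+J$. By Lemma 3, the $k$th term of (10) is at most
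$$P\big(|Y(k)+sZ|\le C(A+h^2/n)\ \big|\ L\big).$$

In our range $Ch^2/n\le\kappa h/2$, so this event implies $h\le C\sqrt n\,A$. It therefore implies $|Y(k)+sZ|\le CA^2$, which holds for at most $CA^2$ integers $k$. Since $EA^2\le C$, (10) follows. ∎

#### 7.3.2 The lower bound

Let a valid procedure report $R$. For $0\le\theta\le\theta_0$, define a law $P_\theta$ as follows. The labels keep their distribution. Given the labels, we replace $\lambda_i$ by $\ell_ie^{\theta(1+B_i)}$ for $i\in R_n$. Since $\ell_n\le1-\eta$, these are probabilities if $\theta_0$ is a small enough constant.

The joint law of $(L,R)$ does not depend on $\theta$. We bound
$$\beta(\theta)=P_\theta(|R\cap N|\le\alpha|R|)$$
from both sides.

*Step 1: an upper bound on $\beta$.* Condition on $(L,R)$. Put $W=\alpha|R|-|R\cap N|$, $h=|R\triangle R_n|$ and $\bar h=\min\{h,h^2/n\}$.

By (7) and $1-\ell_n\ge\eta$, the last sum in (9) is at least $\varepsilon\bar h-1$. Passing to $P_\theta$ lowers the mean of $W$ by at least
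$$\theta\sum_{i\in R\cap R_n}\ell_i(1+B_i)\ge\theta\big(\sigma^2-\Xi\sqrt n-C\sqrt{n\bar h}\big),$$
where we used $|R_n\setminus R|\le\min\{h,n\}\le\sqrt{n\bar h}$.

The variance of $W$ differs from $s^2$ by at most $h+\Xi\sqrt n+Cn\theta$. A difference $D$ in variance changes the standard deviation by at most $\min\{\sqrt D,D/s\}$, which is subadditive in $D$. The standard deviation of $W$ is thus $s+O(\sqrt{\bar h}+\Xi+\sqrt n\,\theta)$.

By Lemma 3, we can realize $W$ so that
$$\begin{aligned}W&\le Y(|R|)+sZ-\sigma^2\theta-\varepsilon\bar h+C\sqrt{\bar h}\,(|Z|+\sqrt n\,\theta)+C(Z^2+\Xi^2+n\theta^2)\\&\le Y(|R|)+sZ-f(\theta)+C(Z^2+\Xi^2),\end{aligned}$$
where $f(\theta)=\sigma^2\theta-C_1n\theta^2$ for a constant $C_1$. The second line follows by maximizing over $\bar h$. Therefore
$$\beta(\theta)\le P\big(f(\theta)\le Y(|R|)+sZ+C(Z^2+\Xi^2)\big).$$

Decrease the constant $\theta_0$ so that $f$ is increasing on $[0,\theta_0]$. Integrating, and applying Lemma 4,
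$$\int_0^{\theta_0}\beta\,df\le E(Y(|R|)+sZ)_++C\le\kappa E(T^*-|R|)_++C.\tag{11}$$

*Step 2: a lower bound on $\beta$.* Now condition on $N$. Under $P_\theta$ the false nulls are target wins and the labels of the true nulls are independent. Their odds are $B_ie^{\theta(1+B_i)}$ for $i\le n$, and $B_i$ for $i>n$. This is an exponential family in $\theta$ with sufficient statistic
$$X=\sum_{i\in N\cap R_n}(1+B_i).$$

For this fixed $N$, validity says that rejecting when $Q>\alpha$ is a level-$\gamma$ test of $\theta=0$. Let $q_N$ be the $(1-\gamma)$-quantile of $X$ at $\theta=0$. The Neyman–Pearson lemma gives
$$P_\theta(Q\le\alpha\mid N)\ge P_\theta(X<q_N\mid N).$$

At $\theta=0$, the mean and the variance of $X$ both equal $\sigma_N^2:=\sum_{i\in N,\,i\le n}B_i$. So $q_N=\sigma_N^2+z\sigma_N+O(1)$ by Lemma 3. At a general $\theta$, the mean is $(1+\theta)\sigma_N^2+O(n\theta^2)$ and the standard deviation is $\sigma_N+O(\sqrt n\,\theta)$. Using Lemma 3 with $-Z$, taken independent of $N$, we can realize
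$$X-q_N=\theta\sigma_N^2-\sigma_N(Z+z)+O(1+Z^2+n\theta^2).$$

Under $P_\theta$, the RV $\sigma_N^2$ is a sum of $n$ independent bounded terms, with mean $\sigma^2+O(n\theta)$. By Hoeffding's inequality, $(\sigma_N^2-E_\theta\sigma_N^2)^2/n$ is stochastically dominated by $C(1+J')$, where $J'$ is a standard exponential RV independent of $Z$. Replacing $\sigma_N$ by $\sigma$ in the last display therefore costs $O(1+Z^2+J'+n\theta^2)$. Hence $\beta(\theta)\ge P(g(\theta)<\Upsilon)$, where
$$g(\theta)=\sigma^2\theta+C_2n\theta^2,\qquad\Upsilon=\sigma(Z+z)-C(1+Z^2+J').$$

For every real $u$,
$$\int_0^{\theta_0}1_{\{g(\theta)<u\}}\,df(\theta)\ge u_+-Cu^2/n.$$
To see this, suppose first that $u=g(\theta^*)$ with $\theta^*\in[0,\theta_0]$. The integral is then $u-(C_1+C_2)n\theta^{*2}$, and $\theta^*\le u/\sigma^2$. If instead $u<0$ or $u>g(\theta_0)\ge\varepsilon n$, the right side is nonpositive for large $C$.

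Since $E\Upsilon^2\le Cn$, we conclude that
$$\int_0^{\theta_0}\beta\,df\ge\sigma E(Z+z)_+-C.$$
Together with (11) and $\kappa\ge\varepsilon$, this proves (a).

#### 7.3.3 The upper bound

Let $\tau\ge t_0$ be the last step taken by FDP-GSD. It is a bounded stopping time of the labels. Unless $\tau=t_0$, the reported list is $R_\tau$.

Put $\Psi_t=\alpha T_t-b_t-zv_t$. By Lemma 3, the geometric sum in any test made after step $t$ has $(1-\gamma)$-quantile $b_t+zv_t+O(1)$. Thus, for $t\ge t_0$,
$$\tau=t<m\ \Longrightarrow\ \Psi_t\le C,\qquad\qquad\tau>t\ \Longrightarrow\ \Psi_t\ge-C.\tag{12}$$

We now combine (12), (8) and $v_t\le C\sqrt t$.

- For $t\le n/2$, Hoeffding's inequality gives $P(\tau=t)\le Ce^{-\varepsilon t}$. Since $t_0\ge(\log n)^2$, we get $P(\tau\le n/2)\le Cn^{-2}$.
- If $n/2<\tau\le n$, then $\varepsilon(n-\tau)\le\mu(\tau)\le C\Xi\sqrt n$.
- For $t>n$, Hoeffding's inequality gives $P(\tau>t)\le Ce^{-\varepsilon(t-n)^2/t}$.

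Therefore $E(\tau-n)^2\le Cn$. Moreover, replacing the reported list by $R_\tau$ changes the expected shortfall by at most $t_0P(\tau=t_0)\le C$.

Let $M_t=b_t-\sum_{i\in R_t}\ell_i$. Its increments are independent, bounded and centered, and
$$\operatorname{Var}M_n=\sum_{i\le n}w_i\ell_i(B_i+\ell_i)=\sigma^2-s^2.$$
By (9) and (7),
$$Y(T_\tau)\le\Psi_\tau+M_\tau+zv_\tau+C(\tau-n)^2/n.$$
If $\tau<m$, then $\Psi_\tau\le C$ by (12). If $\tau=m$, then $\Psi_\tau\le Cm\le C(\tau-n)^2/n$, because $m>(1+\eta)n$. Also $|v_\tau-\sigma|\le C(\Xi+|\tau-n|/\sqrt n)$. Lemma 4 now gives
$$\kappa E(T^*-T_\tau)_+\le E\psi(M_\tau)+C,\qquad\text{where }\psi(x)=E(x+z\sigma+sZ)_+.$$

The function $\psi$ is convex and 1-Lipschitz, with $\psi''\le1/s$. By optional stopping and a Taylor expansion about $M_n$,
$$E\psi(M_\tau)\le E\psi(M_{\tau\vee n})\le E\psi(M_n)+\frac{E(M_{\tau\vee n}-M_n)^2}{2s}\le E\psi(M_n)+\frac{C\,E(\tau-n)_+}{\sqrt n}.$$
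The last term is $O(1)$. Finally, Lemma 3 couples $M_n$ to a centered normal RV of variance $\sigma^2-s^2$ with mean absolute error $O(1)$. Hence $E\psi(M_n)\le\sigma E(Z+z)_++C$, which proves (b). ∎

**Remark.** The proof of (b) uses only (12) and the two properties of $\tau$ stated before it. When all $c_i=1/2$, these also hold for FDP-SD started at $t_0$. There we take $\tau$ to be the first index from $t_0$ on at which its bound is exceeded, or $m$ if there is none.
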